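\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HW}{\mathcal{HW}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{Part #1: #2}\par\nobreak\smallskip}

\title{Quantile Maps Meet Hadamard-Wasserstein}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Within the family of Gromov-Wasserstein problems, the \emph{Hadamard-Wasserstein} cost was introduced by \citet{bonet2021} so that its optimal plans converge to a triangular coupling when the weights of the coordinates degenerate. We give a short, self-contained proof of this convergence. It moves both measures to the uniform law on a cube, and compares an optimal plan with a copy of itself whose last coordinates have been redrawn. Finite second moments suffice in place of compact supports. We end with two examples that show how the statement must be read: each coordinate has a single orientation, and a tie between orientations can prevent convergence.
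\end{abstract}

\section{Introduction}

Optimal transport (OT) and the Knothe-Rosenblatt (KR) rearrangement \citep{rosenblatt1952,knothe1957} are two standard ways of coupling measures on $\R^d$. The first solves a variational problem, while the second is built explicitly, one coordinate at a time. \citet{carlier2010} linked them by proving that KR is the limit of optimal plans for a quadratic cost in which each weight is negligible compared with the previous one. Expositions are given by \citet{bonnotte2013}, \citet{santambrogio2015} and \citet{peyre2025}, and \citet{baptista2025} adapt the argument to soft marginal constraints.

The Gromov-Wasserstein (GW) problem \citep{memoli2011} has an objective that is quadratic in the plan. For the inner product cost, \citet{vayer2020} solved it on the line by a monotone map, and \citet{dumont2025} obtained optimal maps in any dimension. \citet{bonet2021} proposed a separable variant, and their main result (Theorem~3) is that its degenerate limit is a KR map whose components may be increasing or decreasing. Their proof follows the scheme of \citeauthor{carlier2010} It solves an auxiliary problem in lower dimension, applies the theorem to it, and extends its solutions by conditional KR plans. It then passes to the limit in the cost between conditional laws that depend only measurably on the conditioning point, and identifies the marginals of the disintegrated limit.

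In this work, we prove the theorem without the auxiliary problem and without any limit of conditional laws. We keep from \citeauthor{carlier2010} the idea of identifying a limit plan coordinate by coordinate, against competitors that are monotone on the remaining coordinates. Our contribution is to build the competitor from the optimal plan itself, in quantile coordinates, where its feasibility and its convergence are immediate. Besides weak compactness, the proof uses the density of continuous functions in $L^2$ and the rearrangement inequality on the line. It does not use the theorem of \citeauthor{carlier2010}, which follows from the same argument.

\section{Background}

We recall here the description of triangular couplings by conditional quantiles, and then the Hadamard-Wasserstein problem. Throughout, $\mu$ and $\nu$ are absolutely continuous probability measures on $\R^d$ with finite second moments, and $\Pi(\mu,\nu)$ is the set of their couplings. We write $x_{<k}=(x_1,\dots,x_{k-1})$, $\odot$ for the coordinatewise product and $\#$ for the push forward.

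\subsection{Triangular couplings}

\paragraph{Quantile maps}
Let $I=(-1,1)$ and let $\omega$ be the uniform probability measure on $I^d$. Let $F_k(\cdot\mid x_{<k})$ be the distribution function of $x_k$ given $x_{<k}$ under $\mu$. Since $\mu$ has a density, we can take a Borel version that is continuous in $x_k$ for every $x_{<k}$. With $F^{-1}(p)=\inf\{c:F(c)\ge p\}$, the quantile map $f:I^d\to\R^d$ of $\mu$ is defined recursively by
\begin{equation*}
    f_k(u)=F_k^{-1}\Big(\frac{1+u_k}{2}\ \Big|\ f_{<k}(u)\Big).
\end{equation*}
This is the inverse of the transform of \citet{rosenblatt1952}, called the quantile process by \citet{beiglbock2023}. It has two classical properties.
\begin{enumerate}
    \item[(Q1)] $f_k$ depends only on $u_1,\dots,u_k$, and is strictly increasing and left-continuous in $u_k$.
    \item[(Q2)] $f_\#\omega=\mu$, and there is a Borel map $f^{-1}$ such that $f^{-1}\circ f=Id$. Hence $f^{-1}_\#\mu=\omega$, and $f\circ f^{-1}=Id$ holds $\mu$-almost everywhere.
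\end{enumerate}
Indeed, a quantile function is nondecreasing and left-continuous, and sends the uniform law to the corresponding measure, so $f$ produces the successive conditional laws of $\mu$. Moreover, $F\circ F^{-1}=Id$ on $(0,1)$ when $F$ is continuous. This gives strict monotonicity, and the inverse $f^{-1}(x)=(2F_k(x_k\mid x_{<k})-1)_{k\le d}$. We denote by $g$ the quantile map of $\nu$.

\paragraph{Signed rearrangements}
For $\sigma\in\{\pm1\}^d$, the reflection $u\mapsto\sigma\odot u$ preserves $\omega$. Thus
\begin{equation*}
    T^\sigma(x)=g\big(\sigma\odot f^{-1}(x)\big)
\end{equation*}
is a triangular map that sends $\mu$ to $\nu$. Its $k$-th component is the quantile of the law of $y_k$ given $y_{<k}=T^\sigma_{<k}(x)$, taken at level $F_k(x_k\mid x_{<k})$ if $\sigma_k=1$, and at level $1-F_k(x_k\mid x_{<k})$ if $\sigma_k=-1$. These are the increasing and decreasing rearrangements $T_{\mathrm{asc}}$ and $T_{\mathrm{desc}}$ between the conditional laws. The usual KR map corresponds to $\sigma=(1,\dots,1)$.

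\subsection{Hadamard-Wasserstein}

For $1\le i<d$, let $\lambda_t^{(i)}>0$ tend to $0$ as $t\to0$, and set $w_k(t)=\prod_{i<k}\lambda_t^{(i)}$. Then $w_j(t)/w_k(t)\to0$ whenever $j>k$. The degenerate problem $\HW_t$ of \citet{bonet2021} is
\begin{equation*}
    \inf_{\gamma\in\Pi(\mu,\nu)}\ \sum_{k=1}^d w_k(t)\iint (x_kx_k'-y_ky_k')^2\ \dd\gamma(x,y)\,\dd\gamma(x',y').
\end{equation*}
As is usual for inner product costs \citep{vayer2020,dumont2025}, we can expand the square. For every $\gamma\in\Pi(\mu,\nu)$,
\begin{equation}\label{eq:expand}
    \iint (x_kx_k'-y_ky_k')^2\ \dd\gamma\,\dd\gamma
    =\Big(\int x_k^2\,\dd\mu\Big)^2+\Big(\int y_k^2\,\dd\nu\Big)^2-2\Big(\int x_ky_k\,\dd\gamma\Big)^2.
\end{equation}
The plan therefore matters only through its $d$ correlations $\int x_ky_k\,\dd\gamma$.

\section{Triangular limit for $\HW$}

This section explains the choice of the competitor, states the two elementary facts that we need, and then gives the theorem.

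\subsection{Motivations}

To learn about coordinate $k$ from the optimality of a plan $\gamma_t$, one compares it with a competitor and divides by $w_k(t)$. Any loss on the earlier coordinates is then multiplied by a factor that tends to infinity. This is why the expected limit cannot simply serve as the competitor when $d\ge3$, and why the earlier proof solves a second problem on the first $k-1$ coordinates.

We leave these coordinates as they are, so that their costs cancel exactly. By (Q2), $\gamma_t$ is the law of $(f(U),g(V))$, where $U$ and $V$ are each uniform on the cube. For an independent uniform vector $W$, we make the replacement
\begin{equation*}
    (U,V)\ \longmapsto\ \big((U_{<k},W),\ (V_{<k},\pm W)\big).
\end{equation*}
It preserves the marginals because $\omega$ is a symmetric product measure. It is also weakly continuous, and involves neither $\mu$ nor $\nu$, so the regularity of their conditional laws plays no role.

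\subsection{Properties}

Both statements below are classical. The first says that correlations are continuous once the marginals are fixed. It takes the place of Lemma~1.8 of \citet{santambrogio2015} in the earlier proof.

\begin{proposition}\label{prop:cont}
    For $a,b\in L^2(\omega)$, the map $\pi\mapsto\int a(u)b(v)\,\dd\pi(u,v)$ is bounded and weakly continuous on $\Pi(\omega,\omega)$.
\end{proposition}

The second is the rearrangement inequality \citep[Chapter X]{hardy1952}, with its equality cases.

\begin{proposition}\label{prop:rearr}
    Let $a,b\in L^2(I)$ be strictly increasing, with $a$ left-continuous. If the random variables $U$ and $V$ are each uniform on $I$, then
    \begin{equation*}
        \E[a(U)b(-U)]\ \le\ \E[a(U)b(V)]\ \le\ \E[a(U)b(U)].
    \end{equation*}
    Equality on the left forces $V=-U$ almost surely, and equality on the right forces $V=U$ almost surely.
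\end{proposition}

For completeness, both are proved in Appendix~\ref{app:props}.

\subsection{Limit of the optimal plans}

The limit map is obtained by choosing, at each step, the cheaper of $T_{\mathrm{asc}}$ and $T_{\mathrm{desc}}$. Note that $T_k^\sigma$ depends on $\sigma$ only through $\sigma_1,\dots,\sigma_k$.

\begin{definition}\label{def:alt}
    We call $T^\sigma$ an \emph{alternate Knothe-Rosenblatt map} if for each $k$, with $\sigma_{<k}$ fixed, the sign $\sigma_k$ minimizes
    \begin{equation}\label{eq:rule}
        \iint\big(x_kx_k'-T_k^\sigma(x)T_k^\sigma(x')\big)^2\ \dd\mu(x)\,\dd\mu(x').
    \end{equation}
    The set $\K$ of these maps is finite and nonempty. When no tie occurs, it has one element $T_K$, which is \emph{the} alternate Knothe-Rosenblatt map.
\end{definition}

\begin{remark}\label{rem:reading}
    \citet{bonet2021} write this criterion conditionally on $x_{<k}=z$ and $x'_{<k}=z'$, and leave $(z,z')$ free. Their proof takes the selected orientation to be unique, and minimal for all pairs at once. Now \eqref{eq:rule} is the average of their criterion over $(z,z')$. A sign that is minimal for almost every pair minimizes the average, and if the opposite sign has the same average, it is minimal for almost every pair too. So whenever their rule singles out a map, this map is the only element of $\K$. Section~\ref{sec:examples} deals with ties, and with orientations that depend on $z$.
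\end{remark}

We can now state the result. Its second assertion is Theorem~3 of \citet{bonet2021}, without the assumptions of compact support and finite fourth moments. The first assertion also covers ties.

\begin{theorem}\label{th:main}
    Let $\mu,\nu$ be absolutely continuous probability measures on $\R^d$ with finite second moments, and let $\gamma_t$ be any optimal plan for $\HW_t$. Then
    \begin{equation}\label{eq:main}
        \min_{T\in\K}\ \int\|y-T(x)\|_2^2\ \dd\gamma_t(x,y)\xrightarrow[t\to0]{}0.
    \end{equation}
    In particular, when $\K=\{T_K\}$, the plans $\gamma_t$ converge weakly to $\gamma_K=(Id,T_K)_\#\mu$, and if they are induced by maps $T_t$, then $T_t\to T_K$ in $L^2(\mu)$.
\end{theorem}

\begin{proof}
    The proof is given in Appendix~\ref{app:main}.
\end{proof}

\section{Illustrations}\label{sec:examples}

Two explicit cases show that the conventions of Definition~\ref{def:alt} are needed for the convergence to hold.

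\paragraph{Ties}
Take $\mu=\nu=\omega$. The maps $Id$ and $-Id$ both have zero cost for every $t$. Choosing the first for rational $t$ and the second otherwise gives optimal plans with no limit. Uniqueness of $T_K$, which is implicit in the original statement, therefore cannot be dropped from the second assertion of Theorem~\ref{th:main}.

\paragraph{One orientation per coordinate}
An orientation that is not almost everywhere constant in $z$ never satisfies the pairwise rule of Remark~\ref{rem:reading}. Indeed, by Proposition~\ref{prop:rearr}, its correlation lies strictly between those of the two constant orientations, so by \eqref{eq:expand} one of them is cheaper on average.

One could instead set $z'=z$ and choose the orientation on each fiber separately, but this gives the wrong limit. Let $\mu$ be uniform on $[0,1]\times[1,2]$, and let $\nu$ be uniform on
\begin{equation*}
    \big([0,\tfrac34]\times[1,2]\big)\cup\big([\tfrac34,1]\times[-2,-1]\big).
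\end{equation*}
On the first coordinate, $x_1$ is preferred to $1-x_1$, since the correlations are $1/3$ and $1/6$. On the second, the two candidates and their conditional correlations are as follows.
\begin{center}
\begin{tabular}{c|cc|cc}
    & $T_{\mathrm{asc}}$ & correlation & $T_{\mathrm{desc}}$ & correlation\\ \hline
    $x_1<3/4$ & $x_2$ & $14/6$ & $3-x_2$ & $13/6$\\
    $x_1>3/4$ & $x_2-3$ & $-13/6$ & $-x_2$ & $-14/6$\\ \hline
    average & & $29/24$ & & $25/24$
\end{tabular}
\end{center}
By Theorem~\ref{th:main}, the limit is increasing on every fiber. A separate choice would select $T_{\mathrm{desc}}$ for $x_1>3/4$.

\section{Discussion}

We have derived the degenerate limit of the Hadamard-Wasserstein problem from a single comparison, between an optimal plan and its partly redrawn copy. The same comparison applies to the classical cost $\sum_k w_k(t)(x_k-y_k)^2$. In the notation of Appendix~\ref{app:main}, one then maximizes $\sum_k w_k(t)m_k$, without squares. Since the $m_j$ are bounded, Part~2 gives $m_k(S_k^{+1}\pi)\le m_k(\pi)$, and Part~3 gives $\sigma_k=1$ at each step. This proves the theorem of \citet{carlier2010} for absolutely continuous measures.

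The argument relies on compactness, so it gives no rate of convergence. When there are ties, it also does not say which elements of $\K$ occur as limits.

\appendix

\section{Proofs}

\subsection{Proofs of the propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
    By Cauchy-Schwarz, $|\int a(u)b(v)\,\dd\pi|\le\|a\|_{L^2(\omega)}\|b\|_{L^2(\omega)}$ for every $\pi\in\Pi(\omega,\omega)$. Approximating $a$ and $b$ in $L^2(\omega)$ by bounded continuous functions therefore exhibits the map as a uniform limit of weakly continuous maps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rearr}]
    We use oriented Stieltjes integrals, with $\int_p^q=\int_{[p,q)}=-\int_q^p$ for $p\le q$. The function $\Phi(u)=\int_0^u b\,\dd a$ is integrable, since $|\Phi|\le(|b|+|b(0)|)\,|a-a(0)|$. By strict monotonicity,
    \begin{equation*}
        D(u,v)=\int_v^u\big(b(r)-b(v)\big)\,\dd a(r)=\Phi(u)-\Phi(v)+a(v)b(v)-a(u)b(v)
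    \end{equation*}
    is positive for $u\ne v$, and it vanishes for $u=v$. As $U$ and $V$ have the same law, $\E[D(U,V)]=\E[a(U)b(U)]-\E[a(U)b(V)]$. This gives the right inequality and its equality case. For the left one, replace $b$ by $v\mapsto-b(-v)$ and $V$ by $-V$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
    We work on the cube, identify the limit there, and come back.

    \proofpart{1}{Moving to the cube.}

    For $\eta\in\Pi(\omega,\omega)$ and $\sigma\in\{\pm1\}^d$, set
    \begin{equation*}
        m_k(\eta)=\int f_k(u)g_k(v)\,\dd\eta(u,v),\qquad
        M_k(\sigma_{<k},\sigma_k)=\int f_k(u)g_k(\sigma\odot u)\,\dd\omega(u).
    \end{equation*}
    Each $m_k$ is bounded and continuous by Proposition~\ref{prop:cont}. By (Q2), pushing forward by $(u,v)\mapsto(f(u),g(v))$ is a bijection from $\Pi(\omega,\omega)$ to $\Pi(\mu,\nu)$. Let $\pi_t$ correspond to $\gamma_t$. By \eqref{eq:expand}, $\pi_t$ maximizes $\sum_k w_k(t)m_k^2$, and $T^\sigma\in\K$ if each $\sigma_k$ maximizes $M_k(\sigma_{<k},\cdot)^2$.

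    The set $\Pi(\omega,\omega)$ is weakly compact by Prokhorov's theorem. It is thus enough to prove \eqref{eq:main} along any sequence $t\to0$ for which $\pi_t$ has a weak limit $\pi$.

    \proofpart{2}{Redrawing the last coordinates.}

    Fix $k$ and $s\in\{\pm1\}$. For $(U,V)\sim\eta$ and an independent $W$, uniform on $I^{d-k+1}$, let $S_k^s\eta\in\Pi(\omega,\omega)$ be the law of $\big((U_{<k},W),(V_{<k},sW)\big)$. The map $S_k^s$ is weakly continuous, since a bounded continuous test function remains so after averaging over $W$. By (Q1), it does not change $m_j$ for $j<k$. Hence the optimality of $\pi_t$ gives
    \begin{equation*}
        w_k(t)\,m_k(S_k^s\pi_t)^2\ \le\ \sum_{j\ge k}w_j(t)\,m_j(S_k^s\pi_t)^2\ \le\ \sum_{j\ge k}w_j(t)\,m_j(\pi_t)^2.
    \end{equation*}
    Dividing by $w_k(t)$ and letting $t\to0$, we obtain
    \begin{equation}\label{eq:key}
        m_k(S_k^s\pi)^2\le m_k(\pi)^2\qquad\text{for all $k$ and $s=\pm1$.}
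    \end{equation}

    \proofpart{3}{Identifying the limit.}

    Let $(U,V)\sim\pi$. Suppose that we have found signs $\sigma_{<k}$ with $V_{<k}=\sigma_{<k}\odot U_{<k}$ almost surely, which is no condition when $k=1$. Then $m_k(S_k^s\pi)=M_k(\sigma_{<k},s)$.

    Conditioning on $U_{<k}$ is the same as conditioning on $V_{<k}$, so it leaves both $U_k$ and $V_k$ uniform on $I$. We apply Proposition~\ref{prop:rearr} to their conditional law, with $a=f_k(U_{<k},\cdot)$ and $b=g_k(V_{<k},\cdot)$. Its hypotheses hold almost surely by (Q1) and Fubini's theorem. Taking expectations gives
    \begin{equation*}
        M_k(\sigma_{<k},-1)\ \le\ m_k(\pi)\ \le\ M_k(\sigma_{<k},1).
    \end{equation*}
    By \eqref{eq:key}, the absolute value of $m_k(\pi)$ is at least that of both endpoints of this interval. So $m_k(\pi)$ is itself an endpoint $M_k(\sigma_{<k},\sigma_k)$, for a sign $\sigma_k$ that maximizes $M_k(\sigma_{<k},\cdot)^2$. The corresponding conditional inequality is then an equality almost surely, and Proposition~\ref{prop:rearr} yields $V_k=\sigma_kU_k$ almost surely.

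    After $d$ steps, we have $V=\sigma\odot U$ almost surely, with $T^\sigma\in\K$.

    \proofpart{4}{Coming back.}

    Since $T^\sigma_\#\mu=\nu$,
    \begin{equation*}
        \int\|y-T^\sigma(x)\|_2^2\ \dd\gamma_t
        =2\int\|y\|_2^2\,\dd\nu-2\sum_{k=1}^d\int g_k(\sigma\odot u)\,g_k(v)\,\dd\pi_t(u,v).
    \end{equation*}
    By Proposition~\ref{prop:cont} and Part~3, the sum tends to $\E\|g(V)\|_2^2=\int\|y\|_2^2\,\dd\nu$. This proves \eqref{eq:main}.

    Finally, let $\K=\{T_K\}$ and $(X,Y)\sim\gamma_t$. Then $(X,T_K(X))\sim\gamma_K$, and by \eqref{eq:main} the $L^2$ distance between these two pairs tends to $0$. Hence $\gamma_t\to\gamma_K$ weakly. If $\gamma_t=(Id,T_t)_\#\mu$, the integral in \eqref{eq:main} is exactly $\|T_t-T_K\|_{L^2(\mu)}^2$.
\end{proof}

\end{document}
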